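# Computational limits of sequential conditional randomization tests when responses arrive out of order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional randomization tests following Efron's biased coin design can be monitored at a cost polynomial in the sample size $n$, for any number of interim looks, provided that patients respond in the order in which they were randomized. We prove worst-case lower bounds when this proviso is dropped, for every rational bias $1/2<p<1$. It becomes NP-hard to tell a conditional $p$-value near 0 from one near 1, even if the looks are equally spaced and the arms differ by at most one responder at every look. With $L$ looks and unrestricted counts, the cost is $n^{\Theta(L)}$ under the randomized exponential time hypothesis. Under a collision assumption implied by the decisional Diffie–Hellman assumption, every polynomial-time test that is valid given the interim counts has essentially no conditional power in some trials where the exact test has power one. In contrast, a recent algorithm for counting flows yields a polynomial approximate sampler, for any order of response, under permuted blocks, Wei's urn design and Smith's design with integer parameter.

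## 1. Introduction

An interim analysis of a clinical trial uses the patients whose responses are available. A conditional randomization test compares their assignments with other sequences that the design might have produced, holding fixed the number of responders on each arm at each look. Plamadeala and Rosenberger (2012) showed how to generate such sequences directly. Their cost is polynomial in the sample size, however many looks are taken and however improbable the counts. In their formulation, the responders at each look are the first patients randomized. This need not be so when the time to response varies, and we ask whether their method can be extended to cover that case.

Number the patients $1,\dots,n$ in order of randomization. Write $T_j=1$ for an assignment to treatment 1 and $T_j=0$ for treatment 2, and put $N_1(j)=T_1+\dots+T_j$ and $D_j=2N_1(j)-j$. Under the biased coin design $\mathrm{BCD}(p)$ of Efron (1971), with $q=1-p$, patient $j+1$ receives treatment 1 with probability
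$$
\phi_{j+1}=\begin{cases}p,&D_j<0,\\ 1/2,&D_j=0,\\ q,&D_j>0.\end{cases}
$$

A *schedule* is an ordered partition of the patients into nonempty groups $B_1,\dots,B_L$, together with feasible counts $n_{11},\dots,n_{1L}$. The group $B_l$ holds the patients whose responses are first seen at look $l$. The conditional reference set is
$$
\Omega_c=\Big\{\mathbf t\in\{0,1\}^n:\ \sum_{j\in B_1\cup\dots\cup B_l}t_j=n_{1l},\quad l=1,\dots,L\Big\}.
$$
Equivalently, the number on treatment 1 is fixed in each group. Let $\mu$ be the law of $\mathbf T$ given $\Omega_c$. The same law arises when an unstratified trial is analyzed conditionally on the counts in $L$ centers. We call a schedule *$g$-balanced* if every group has $g$ patients and $n_{1l}=\lceil gl/2\rceil$ for all $l$.

Binary responses $\mathbf x\in\{0,1\}^n$ will suffice. A linear rank statistic that scores ties equally and successes above failures is an increasing affine function of $\mathbf x'\mathbf T$ on $\Omega_c$. Its upper-tailed $p$-value at the last look, for observed assignments $\mathbf t$, is
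$$
p_c=\mu(\mathbf x'\mathbf T\ge \mathbf x'\mathbf t).\tag{1.1}
$$

We show that, for rational $1/2<p<1$, the order of response can make $\mu$ imitate the uniform distribution on the inputs accepted by any Boolean circuit. This is possible with $g$-balanced schedules for every odd $g\ge5$. We deduce that approximating $p_c$ is NP-hard. Under the complexity assumptions stated in Sections 3 and 4, we also determine the order of the best exponent for $L$ looks with unrestricted counts, and we show that no conditionally valid polynomial-time test retains the power of the exact test on all schedules.

Earlier work on the biased coin supplies algorithms and formulas. Hollander and Peña (1988) gave a recursion for exact tests, Markaryan and Rosenberger (2010) found the law of $D_n$, and Johnson (2021) studied the coin conditioned on final balance. For permuted blocks conditioned on center counts, Zheng and Zelen (2008) pointed out the difficulty of resampling and used a normal approximation. The closest complexity results known to us concern models supplied as part of the input. Celis et al. (2017) sample under a fixed number of partition constraints in polynomial time, and relate the general determinantal case to mixed discriminants. Our encoding is in the spirit of the universality theorem for three-way tables of De Loera and Onn (2006). Here, however, the design is fixed and each patient enters only one group total.

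Section 2 gives the upper bounds. Section 3 contains the construction and the lower bounds on running time, and Section 4 treats power. We conclude in Section 5. The longer proofs are in the appendices.

## 2. Computation of conditional tests for an arbitrary schedule

### 2.1. Generating sequences by backward recursion

Call a group *open* at time $j$ if it has members both in $\{1,\dots,j\}$ and in $\{j+1,\dots,n\}$. Let $\omega\le L$ be the largest number of groups open at one time. The following result is a routine extension of Theorem 3.1 of Plamadeala and Rosenberger (2012), where $\omega\le1$.

**Theorem 2.1.** *Suppose that $\phi_{j+1}$ depends on the past only through $N_1(j)$, and that $P(\Omega_c)>0$. Then $\mu$ can be sampled exactly in $O(n^{\omega+1})$ arithmetic operations, and (1.1) can be computed in $O(n^{\omega+2})$.*

*Proof.* Let the state $y$ list the current counts in the open groups. It has at most $n^\omega$ values, and it determines $N_1(j)$ if the completed groups have their prescribed counts. Let $H_j(y)$ be the probability of continuing from $y$ to a sequence in $\Omega_c$. Then $H_n=1$ and
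$$
H_j(y)=\phi_{j+1}H_{j+1}(y^1)+(1-\phi_{j+1})H_{j+1}(y^0),
$$
where $y^a$ is the state after the assignment $a$. A term is omitted if it completes a group with the wrong count. To sample, assign treatment 1 with probability equal to the first term divided by $H_j(y)$. To compute (1.1), append $\sum_{i\le j}x_iT_i$ to the state. ∎

### 2.2. Generating sequences under log-concave designs

For many designs the exponent need not grow with $L$. We use the following case of Chen and Liu [(2026), Corollary C.22]; see OpenAI (2026) for the related problem of counting cell-bounded tables. None of our lower bounds depends on it.

Take a directed network with integer supplies and capacities. For each arc, list a table of nonnegative rational weights, one for each possible value of its flow. Suppose each table is nonzero, log-concave and supported on an interval. Weight an integer flow by the product of its table entries. Then the total weight of the feasible flows can be estimated to relative error $\varepsilon$, with failure probability at most $\varepsilon$, in a number of arithmetic operations polynomial in the input length and $1/\varepsilon$.

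**Theorem 2.2.** *Suppose that a design gives each sequence the probability*
$$
c_n(N_1(n))\prod_{j=1}^{n-1}w_j(N_1(j)),\tag{2.1}
$$
*where the $w_j$ are such tables and are computable in time polynomial in $n$. For every schedule with $P(\Omega_c)>0$, one can sample within total variation distance $\varepsilon$ of $\mu$ in a number of arithmetic operations polynomial in $n$ and $1/\varepsilon$.*

*Proof.* Make a node for each patient and a node for each group, the latter supplying the group's count. Join each group to its patients by arcs of capacity 1 with table $(1,1)$. Join patient $j$ to patient $j+1$ by an arc of capacity $j$ with table $w_j$, and let patient $n$ absorb all the supply. Feasible flows correspond to sequences in $\Omega_c$, and the arc leaving patient $j$ carries $N_1(j)$. Their weights are therefore proportional to $\mu$.

An assignment can be fixed by changing its table to $(1,0)$ or $(0,1)$. Following Jerrum, Valiant and Vazirani (1986), draw the assignments in turn, in proportion to the estimated weights of the two extensions. With relative error and failure probability $\varepsilon/(3n)$ per estimate, each step adds at most $\varepsilon/n$ to the total variation distance. ∎

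Complete randomization, permuted blocks of fixed size and the maximal procedure [Berger, Ivanova and Knoll (2003)] satisfy (2.1) with each $w_j$ the indicator of an interval. This includes $\mathrm{BCD}(1/2)$ and $\mathrm{BCD}(1)$. For permuted blocks, the older algorithm of Jerrum, Sinclair and Vigoda (2004) can also be used.

The design of Smith (1984) places its first two patients on opposite arms at random. Thereafter, with $a$ and $b$ patients on the two arms, it assigns treatment 1 with probability $a^{-\rho}/(a^{-\rho}+b^{-\rho})$. It satisfies (2.1) with $w_1\equiv1$ and
$$
w_j(a)=\frac{\mathbf 1\{0<a<j\}}{a^{-\rho}+(j-a)^{-\rho}}\quad(j\ge2),\qquad
c_n(a)=\frac{\mathbf 1\{0<a<n\}}{2\,[(a-1)!\,(n-a-1)!]^{\rho}}.
$$
A sum of log-convex functions is log-convex, so $w_j$ is log-concave. Theorem 2.2 thus covers every fixed integer $\rho\ge1$. The case $\rho=1$ is the urn design $\mathrm{UD}(0,1)$ of Wei (1978).

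## 3. Lower bounds for the biased coin design

From now on $p\in(1/2,1)$ is a fixed rational number and $\beta=1/(2q)>1$. Algorithms may be randomized, with error probability at most $1/3$. We allow coins of rational bias, which fair coins simulate with exponentially small error. Implied constants may depend on $p$ and $g$.

We call $D_j$ the *height* at time $j$. The *weight* of a stretch of the path is $\beta^Z$, where $Z$ counts its visits to zero and a visit at either endpoint counts one half. Weights multiply under concatenation and are unchanged by reflection or time reversal.

**Lemma 3.1.** *On $\Omega_c$, $\mu(\mathbf t)$ is proportional to the weight of the path of $\mathbf t$.*

*Proof.* The path has $(n-|D_n|)/2$ steps toward zero, each of probability $p$. Every other step has probability $q$, multiplied by $\beta$ if it starts at zero. Both $D_0$ and $D_n$ are constant on $\Omega_c$. ∎

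This product form is known; see Li and Deng [(2026), equation (3)]. It identifies $\mu$ as a constrained pinning model [Giacomin (2007)]. The table $(\dots,1,1,\beta,1,1,\dots)$ is not log-concave, and we use it to favor two separated heights over all the heights between them.

Fix an odd $g\ge1$. An *up-block* is a group of $g$ consecutively randomized patients with count $(g+1)/2$. A *down-block* has count $(g-1)/2$. On $\Omega_c$ they change the height by $+1$ and $-1$. A *pair* is an up-block followed by a down-block.

Let $A$ be a $d\times m$ matrix of nonnegative integers with no zero row and with column sums $a_i>g$. Suppose that
$$
S=\{\mathbf s\in\{0,1\}^m:A\mathbf s=\mathbf b\}
$$
is nonempty. Given an integer $k$, arrange the patients in the following four segments, for $i=1,\dots,m$ in turn:

1. *Rise $i$:* $a_i$ patients.
2. *Peak probe $i$:* $a_i$ down-blocks, $k$ pairs, $2a_i$ up-blocks, $k$ pairs, and $a_i$ down-blocks.
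3. *Fall $i$:* $a_i$ patients.
4. *Base probe $i$:* $k$ pairs.

Let $J_0$ be the set of patients in rises and falls, and put $M=|J_0|=2\sum_i a_i$. Partition $J_0$ into two groups for each row $\nu$ of $A$. The group $R_\nu$ takes $A_{\nu i}$ patients from rise $i$, for every $i$, and has count $b_\nu$. The group $F_\nu$ takes $A_{\nu i}$ patients from fall $i$ and has count $\sum_iA_{\nu i}-b_\nu$. With the blocks, these groups determine $\Omega_c$, in whatever order they are inspected.

For $\mathbf s\in S$, let $G_{\mathbf s}\subset\Omega_c$ be the event that, for every $i$, all assignments in rise $i$ equal $s_i$ and all those in fall $i$ equal $1-s_i$. Put $G=\bigcup_{\mathbf s\in S}G_{\mathbf s}$.

**Lemma 3.2.** *For any integer $\kappa\ge1$ there is an explicit $k=O(M+\kappa)$, giving $n=O(m(M+\kappa))$, such that:*

1. *$\mu(G)\ge1-2^{-\kappa}$;*
2. *$\mu(G_{\mathbf s})$ is the same for all $\mathbf s\in S$;*
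3. *given $\mathbf s\in S$, one can sample from $\mu(\cdot\mid G_{\mathbf s})$ in time polynomial in $n$.*

*Proof.* See Appendix A. ∎

The next lemma puts the usual translation of circuits into linear equations in a form that gives balanced schedules.

**Lemma 3.3.** *Let $g\ge5$ be odd. From a Boolean circuit of size $N$ that accepts some input, one can construct in polynomial time a system as above with $m,M=O(N)$. Its variables include the inputs of the circuit. Each accepted input extends, in polynomial time, to exactly one solution, and there are no other solutions. The resulting groups can be ordered into a $g$-balanced schedule with any chosen $F_\nu$ last.*

*Proof.* We may assume that all gates are two-input NAND gates and that every input feeds a gate. Use a variable for each input and each gate. For a gate with inputs $s,s'$ and output $s''$, introduce one more variable $s^*$ and impose
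$$
s+s'+2s''+s^*=3.\tag{3.1}
$$
For $s+s'=0,1,2$, the unique solution $(s'',s^*)$ is $(1,1),(1,0),(0,1)$, respectively, so (3.1) computes the gate. Add the equation setting the circuit's output to 1. We call this the *basic system*. A row with coefficient sum $\lambda\in\{1,5\}$ has right side $(\lambda+1)/2$.

Now add variables $u,v$ and the equation $\frac{g+1}2u+\frac{g-1}2v=\frac{g+1}2$, which forces $(u,v)=(1,0)$. In each earlier row, add $\frac{g-\lambda}2(u+v)$ on the left and $\frac{g-\lambda}2$ on the right. Repeat every row $g+1$ times, so that all column sums exceed $g$.

Every group now has size $g$. The $R_\nu$ and the up-blocks have count $(g+1)/2$. The $F_\nu$ and the down-blocks have count $(g-1)/2$. The two kinds are equally numerous, so we can inspect them alternately, beginning with the first kind and ending with the chosen $F_\nu$. ∎

Write $\varepsilon_n=2^{-n^{1/5}}$.

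**Theorem 3.1.** *Fix a rational $p\in(1/2,1)$ and an odd $g\ge5$. Given a $g$-balanced schedule, $\mathbf t\in\Omega_c$ and binary responses, it is NP-hard to distinguish $p_c\le\varepsilon_n$ from $p_c\ge1-\varepsilon_n$. This holds even if there is a single success and it is observed at the last look.*

*Proof.* See Appendix B. ∎

In these trials every interim statistic vanishes, so the difficulty does not depend on the spending function. Moreover, $p_c=E(T_j\mid\Omega_c)$ for the one successful patient $j$. Thus even the conditional means, given in closed form for ordered responses by Plamadeala and Rosenberger [(2012), Lemma 4.3], become NP-hard to approximate.

To treat a fixed number of looks we use the *randomized exponential time hypothesis*. It asserts that, for some $\sigma>0$, no algorithm decides 3-SAT in time $O(2^{\sigma N})$, where $N$ is the number of variables plus clauses. This is equivalent to the version that counts only variables [Impagliazzo, Paturi and Zane (2001)].

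**Theorem 3.2.** *Under the randomized exponential time hypothesis there are constants $c>0$ and $L_0$ with the following property. For each rational $p\in(1/2,1)$, each $\varepsilon\in(0,1/2)$ and each fixed $L\ge L_0$, no algorithm with running time $O(n^{cL})$ distinguishes $p_c\le\varepsilon$ from $p_c\ge1-\varepsilon$ for all schedules with $L$ looks and binary responses.*

*Proof.* See Appendix B. ∎

The exponent in Theorem 2.1 is therefore optimal up to a constant factor. The schedules used for Theorem 3.2 are not balanced. Both theorems also apply to generating a sequence within total variation distance $1/3$ of $\mu$, because a bounded number of such draws distinguishes $p_c\le0.1$ from $p_c\ge0.9$.

## 4. Power of computable tests

One might give up the exact $p$-value and ask only for a valid test. For instance, the Monte Carlo tests of Besag and Clifford (1989) are valid whether or not their Markov chain has mixed. We now bound the power of all such substitutes.

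A *test* is an algorithm that receives the schedule, the assignments and the responses, and decides whether to reject. It is *conditionally valid* at level $\alpha$ for a schedule if, for every fixed $\mathbf x$, it rejects with probability at most $\alpha$ when $\mathbf T\sim\mu$. This is the guarantee that the spending equations of Plamadeala and Rosenberger (2012) give for ordered responses. Sequential tests are included, since the algorithm may ignore later data.

For a set $J$ of patients, let $H_J$ be the alternative
$$
X_j=T_j\,\mathbf 1\{j\in J\}.
$$
Here treatment 1 cures every patient in $J$, and there are no other successes. Suppose that $J$ is a union of groups, so that $\sum_{j\in J}T_j$ is constant on $\Omega_c$. Then, for data $(\mathbf t,\mathbf x)$ generated under $H_J$, (1.1) becomes
$$
p_c=\mu(T_j=t_j\text{ for all }j\in J).\tag{4.1}
$$

In the *collision problem*, one is given a circuit computing a function $f$ on binary strings of a fixed length. It is promised that either $f$ is one-to-one or at least a quarter of its inputs share their value with another input. The *collision assumption* is that no polynomial-time algorithm decides which case holds for all such circuits.

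This follows from the decisional Diffie–Hellman assumption, by a familiar construction. Let $\gamma$ generate a group of prime order $Q$ with efficient arithmetic and unique encodings. From $\gamma^a,\gamma^b,\gamma^c$ one can compute
$$
(u,v)\mapsto(\gamma^{u+av},\gamma^{bu+cv}),\qquad 0\le u,v<Q.
$$
This map is $Q$-to-one if $c\equiv ab\pmod Q$, and one-to-one otherwise. Encode $u$ and $v$ with $\lceil\log_2Q\rceil$ bits each, and map unused strings to tagged copies of themselves. Solving the collision problem for this function decides whether $c\equiv ab$.

**Theorem 4.1.** *Make the collision assumption. Fix a rational $p\in(1/2,1)$, an odd $g\ge5$, a level $\alpha\in(0,1)$ and $\eta>0$. Consider any polynomial-time test that is conditionally valid at level $\alpha$ for all $g$-balanced schedules. There are $g$-balanced schedules with arbitrarily large $n$, each with a set $J$, such that under $H_J$:*

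1. *$p_c\le\varepsilon_n$ for every $\mathbf t\in\Omega_c$;*
2. *the test rejects with probability at most $\alpha+\eta$ when $\mathbf T\sim\mu$.*

*If both occurrences of "$g$-balanced" are deleted, the conclusion holds with $J=\{1,\dots,n\}$.*

*Proof.* See Appendix C. ∎

In the last case, every patient on treatment 1 succeeds and every patient on treatment 2 fails. The exact test at the last look always rejects, while the power of the computable test is at most $\alpha+\eta$. The proof borrows the comparison of injective and lossy functions from Peikert and Waters (2008). Berthet and Rigollet (2013) give an earlier computational limit on power, in a different testing problem.

## 5. Conclusions

Ordered responses are essential to the polynomial worst-case cost of conditional monitoring under Efron's coin, unless NP has polynomial-time randomized algorithms. Closed forms for the law of $N_1(n)$ given $N_1(j)$ do not help once this order is lost. The designs in Theorem 2.2 remain tractable because their weights are log-concave. These include the biased coin at $p=1/2$ and $p=1$, although every rational value in between is hard. Unconditional tests can still be simulated directly from the design.

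Our lower bounds concern specially constructed orders of response and make no claim about random delays. The counts in Theorems 3.1 and 4.1 are exponentially improbable, but so is every count vector with $L=n/g$ looks: the last assignment in each group is determined by the earlier ones, so $P(\Omega_c)\le p^L$. We do not know whether the problem remains hard when all groups have even size and are exactly balanced.

## Appendix A: Proof of Lemma 3.2

*The weight of a block.* Let $K(h)$ be the total weight of the $g$-step paths from $h$ to $h+1$. By time reversal it is also the total weight from $h+1$ to $h$, and reflection then gives
$$
K(h)=K(-1-h).\tag{A.1}
$$
We have $1\le K(h)\le(2\beta)^g$. If $|h|>g$, no path reaches zero, so $K(h)=K_\infty:=\binom g{(g+1)/2}$. We claim that
$$
K(h)\le\beta^{-1/2}K(0)\qquad\text{for even }h\ne0.\tag{A.2}
$$

Expand $\beta=1+(\beta-1)$ at each interior zero. For even $h$ this gives
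$$
K(h)=\beta^{\mathbf 1\{h=0\}/2}\sum_{I\subset\{1,\dots,g-1\}}(\beta-1)^{|I|}\,C_I(h),
$$
where $C_I(h)$ counts the paths from $h$ to $h+1$ that vanish on $I$. The count $C_\varnothing(h)$ does not depend on $h$, and $C_I(h)=0$ if $I$ contains an odd time. In the remaining case, with $i=\min I$ and $i'=\max I$, the count is a factor free of $h$ times
$$
\binom{i}{(i+h)/2}\binom{g-i'}{(g-i'+h+1)/2}.
$$
Since $i$ is even and $g-i'$ is odd, both coefficients are maximal at $h=0$. This proves (A.2).

*The weight of a probe.* Fix assignments on $J_0$ that meet the counts of all $R_\nu$ and $F_\nu$. These determine the starting height of every block, so the sum of weights over the remaining assignments factors over blocks.

Each probe ends at the height where it began. Let $h_i$ be this height for peak probe $i$, and $h_i'$ for base probe $i$, with $h'_0=0$. A rise and its fall contain $2a_i$ patients together. Hence $h_i'$ is even and $h_i\equiv a_i\pmod2$. The total weights of the two probes are
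$$
\big[K(h_i-a_i)K(h_i+a_i)\big]^{2k}\,U_i(h_i)\qquad\text{and}\qquad K(h_i')^{2k},
$$
where $U_i(h)=\prod_{u=h-a_i}^{h+a_i-1}K(u)^2$. By (A.1), $U_i(a_i)=U_i(-a_i)$.

The numbers $h_i\pm a_i$ are even, and one of them has absolute value at least $a_i>g$. Thus $K(h_i-a_i)K(h_i+a_i)$ equals $K(0)K_\infty$ if $|h_i|=a_i$. By (A.2), it is at most $\beta^{-1/2}K(0)K_\infty$ otherwise. Similarly, $K(h_i')\le\beta^{-1/2}K(0)$ unless $h_i'=0$.

*Comparison of assignments.* Call the assignments on $J_0$ *good* if $|h_i|=a_i$ and $h_i'=0$ for all $i$. Rise $i$ then moves from 0 to $\pm a_i$ in $a_i$ steps, so its assignments have a common value $s_i$. Those of fall $i$ equal $1-s_i$. The group counts now say precisely that $A\mathbf s=\mathbf b$. Conversely, each $\mathbf s\in S$ gives good assignments. So the good event is $G$.

Put $\Lambda=[K(0)^2K_\infty]^{2km}$. On $G_{\mathbf s}$ each rise and each fall has weight $\beta^{1/2}$. The total weight of $G_{\mathbf s}$ is therefore
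$$
\Lambda\,\beta^m\prod_iU_i(a_i)\ \ge\ \Lambda,
$$
which does not depend on $\mathbf s$. With Lemma 3.1, this proves (2).

For any other assignments on $J_0$, the rises and falls contribute at most $\beta^M$. The factors $U_i$ involve $2M$ blocks and contribute at most $(2\beta)^{2gM}$. The pairs contribute at most $\Lambda\beta^{-k}$. There are at most $2^M$ assignments on $J_0$, and $S$ is nonempty, so
$$
1-\mu(G)\le(2\beta)^{(2g+1)M}\beta^{-k}.
$$
Choose an integer $c_p$ with $\beta^{c_p}\ge2\beta$ and set $k=c_p[(2g+1)M+\kappa]$. This proves (1), and $n=(2g+1)M+6gkm=O(m(M+\kappa))$.

Finally, given $G_{\mathbf s}$, the blocks are independent and have known starting heights. Each has at most $2^g$ patterns, with explicit rational probabilities. This proves (3). ∎

## Appendix B: Proofs of Theorems 3.1 and 3.2

Let $\Phi$ be a 3-SAT formula with $N$ variables plus clauses and with $\#\Phi$ satisfying assignments. We may assume that $N$ is large. Build a circuit whose inputs are a bit $z_0$, the variables of $\Phi$, and $\kappa$ further bits. It accepts if all inputs are zero, or if $z_0=1$ and $\Phi$ is satisfied. It has size $O(N+\kappa)$ and accepts $1+2^\kappa\#\Phi$ inputs.

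Encode the circuit by a system, specified below for each theorem, and apply Lemma 3.2. Let $\mathbf s^0$ be the solution for the zero input. It is the only solution with $z_0=0$. Take any $\mathbf t\in G_{\mathbf s^0}$, which we obtain by filling each block with a pattern having the right count.

Choose a patient $j_0$ in the fall belonging to $z_0$, inspect that patient's group last, and let $j_0$ be the only success. Since $t_{j_0}=1$, we have $p_c=\mu(T_{j_0}=1)$. Within $G$ this event is $G_{\mathbf s^0}$, so $\big|p_c-1/|S|\big|\le2^{-\kappa}$. Consequently,
$$
p_c\ge1-2^{-\kappa}\ \text{ if }\#\Phi=0,\qquad p_c\le2^{1-\kappa}\ \text{ if }\#\Phi\ge1.\tag{B.1}
$$

*Theorem 3.1.* Use the system of Lemma 3.3 with $\kappa=N$. The schedule is $g$-balanced and is built in polynomial time. Since $n=O(N^2)$, we have $2^{1-N}\le\varepsilon_n$ for large $N$. The theorem follows from (B.1). ∎

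*Theorem 3.2.* Let $\kappa=\lceil\log_2(2/\varepsilon)\rceil$ and start from the basic system in the proof of Lemma 3.3. For large $N$ it has at most $CN$ rows and at most $CN$ columns, where $C$ is an absolute constant.

For $L\ge4$ put $e=\lfloor L/2\rfloor-1$, so that $L/e\le5$. Divide the rows into $e$ nonempty batches of at most $\lceil CN/e\rceil$ rows. Replace each batch by the sum of its rows with multipliers $2,\ 2\cdot6,\ 2\cdot6^2,\dots$. Both sides of every original row lie in $\{0,\dots,5\}$. By uniqueness of base-6 expansions, the solution set is unchanged. The new column sums exceed 1, and $M=O(6^{CN/e})$ for fixed $L$.

Apply Lemma 3.2 with $g=1$, so that every block is a single patient. Merge all up-blocks into one group whose count is its size, and all down-blocks into one group with count zero. This does not change $\Omega_c$ and leaves $2e+2$ groups. If $L$ is odd, split one merged group in two. We now have $L$ looks and
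$$
n=O(N6^{CN/e}),\qquad n^{cL}=O(N^{cL}6^{5cCN}).
$$

Choose $c$ so that $6^{5cC}=2^{\sigma/2}$, and let $L_0=\max(4,\lceil2/c\rceil)$. For $L\ge L_0$ the trial can be written down in time $O(n^2)=O(n^{cL})$. By (B.1), an algorithm with running time $O(n^{cL})$ would then decide $\Phi$ in time $O(2^{\sigma N})$, contrary to the hypothesis. ∎

## Appendix C: Proof of Theorem 4.1

Suppose the conclusion fails. Then, for all sufficiently large $n$, the test has power greater than $\alpha+\eta$ for every $g$-balanced schedule and set $J$ satisfying (1). We use it to solve the collision problem.

Let $f$ be given by a circuit of size $N$, counting inputs, gates and outputs. Let $\bar f$ apply $f$ to each of $8N$ separate inputs. Perform the following experiment, with $\kappa=N$.

1. Draw a uniform input $\mathbf z$ for $\bar f$ and compute $\mathbf y=\bar f(\mathbf z)$.
2. From $f$ and $\mathbf y$ alone, build a circuit of size $O(N^2)$ accepting exactly $\bar f^{-1}(\mathbf y)$. Apply Lemmas 3.3 and 3.2 to obtain a $g$-balanced schedule with $N\le n=O(N^4)$. Put $J=J_0$.
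3. Extend $\mathbf z$ to its solution $\mathbf s$, draw $\mathbf t$ from $\mu(\cdot\mid G_{\mathbf s})$, and set $x_j=t_j\mathbf 1\{j\in J\}$.
4. Run the test on these data.

This takes polynomial time. Given $\mathbf y$, the input $\mathbf z$ is uniform on $\bar f^{-1}(\mathbf y)$, so $\mathbf s$ is uniform on $S$. By Lemma 3.2, the law of $\mathbf t$ given $\mathbf y$ is $\mu(\cdot\mid G)$, which is within total variation distance $2^{-N}$ of $\mu$.

Suppose first that $f$ is one-to-one. Then $\mathbf y$ determines $\mathbf s$, and hence $\mathbf x$. Conditional validity applies to this fixed response vector, so the experiment rejects with probability at most $\alpha+2^{-N}$.

Suppose instead that at least a quarter of the inputs of $f$ collide. By Hoeffding's inequality, with probability at least $1-e^{-N/4}$, at least $N$ of the $8N$ components of $\mathbf y$ have two or more preimages. For such $\mathbf y$ we have $|S|\ge2^N$. For any observed sequence in $\Omega_c$, the event in (4.1) either is some $G_{\mathbf s'}$ or is disjoint from $G$. In both cases its probability is at most $2^{-N}$, which is at most $\varepsilon_n$ for large $N$. Thus (1) holds, and the test has power greater than $\alpha+\eta$ on this schedule. The experiment therefore rejects with probability at least
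$$
\alpha+\eta-2^{-N}-e^{-N/4}.
$$

For large $N$ the rejection probability is below $\alpha+\eta/3$ in the first case and above $\alpha+2\eta/3$ in the second. Repeating the experiment $O(\eta^{-2})$ times distinguishes the cases, and circuits of bounded size can be handled by enumeration. This contradicts the collision assumption.

For the last assertion, use the basic system with every row doubled, take $g=1$, and let $J=\{1,\dots,n\}$. Each $G_{\mathbf s}$ is then a single sequence. So $\mathbf s$ still determines $\mathbf x$, and the event in (4.1) is still either some $G_{\mathbf s'}$ or disjoint from $G$. The same argument applies. ∎
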